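# Regret testing with a continuum of types: when can Bayesian Nash equilibrium be learned?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equilibrium learning in a Bayesian game whose types are redrawn independently every round from an unknown distribution. Call a type distribution *compact* if each player's predictions of product events about the other players form a relatively compact subset of $L^2$. Every distribution with a joint density is compact. We give a single variant of regret testing that uses only a player's own types, actions and payoffs, and a common clock. If all players follow it, the regret of the current strategy profile tends to zero almost surely in every game with a compact type distribution, compact metric action spaces, and bounded payoffs continuous in actions.

Conversely, if a type distribution is not compact, then in a fixed game with two actions per player no procedure succeeds on all of its garblings. This holds even for a central planner who sees all past data and seeks only a coarse correlated equilibrium on average over time. Thus, on classes of type distributions closed under garbling, equilibrium can be learned in all continuous games exactly when every member is compact.

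*Keywords* Regret testing; Bayesian games; Uncoupled dynamics; Universal consistency; Information structures. *JEL Classification* C72, C73, D82, D83.

## 1 Introduction

We identify the condition on players' information under which Bayesian Nash equilibrium can be learned without knowledge of the prior. Where the condition holds, players who see only their own types, actions and payoffs can learn equilibrium by a single rule. Where it fails, and signals may be garbled in unknown ways, observing everything and coordinating perfectly does not suffice.

The starting point is a remark of Germano and Lugosi [13]. They modify the *regret testing* of Foster and Young [9] to obtain almost sure convergence to Nash equilibrium in generic finite games. They then observe that their method covers Bayesian games with finitely many types, so that experience can replace a common prior. (Dekel, Fudenberg and Levine [7] discuss the difficulties of such a replacement for belief-based learners.) However, standard models of auctions and markets have a continuum of correlated types, and a player may never receive the same signal twice. For one decision maker this is no obstacle: by Stone's theorem [24], there are classification rules that are asymptotically optimal under every distribution. We ask what becomes of Stone's theorem when there are several decision makers.

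More specifically, nature draws a state and a profile of types in each round, independently and from a fixed unknown law. Each player sees its type, acts, and receives a payoff. We want the gain from the best deviation against the current profile to vanish almost surely, where a deviation is any measurable function of the player's type. Refining a discretization of the types does not settle the matter. As a player's strategy becomes finer, so do those of its opponents, and the part of its signal that it still ignores may remain valuable forever.

General convergence results of this kind have mainly concerned finite games; besides [9, 13], see Hart and Mas-Colell [16], Young [25] and Babichenko [3]. With finitely many types, no-regret dynamics reach Bayesian versions of correlated or coarse correlated equilibrium (Hartline, Syrgkanis and Tardos [17], Fujii [12]). Work on first-price auctions exploits their special structure. Fu and Lin [10] learn approximate equilibria centrally from samples of independent values. Ahunbay and Bichler [2] and Bürgermeister et al. [6] study learning in the symmetric independent model, and Heymann and Mertikopoulos [18] study correlated values numerically. Fu and Lin [11] ask when Bayesian correlated equilibria of general games can be learned from type samples.

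On the negative side, Hart and Mas-Colell [15, 16] prove impossibility theorems for restricted classes of uncoupled dynamics. Fu and Lin [10] and Ben-Porat and Tennenholtz [5] show that sample estimates can be unreliable when opponents have rich strategy classes. Simon and Tomkowicz [22] construct a Bayesian game with no measurable approximate equilibrium. Our obstruction is different: it applies to all procedures, in a game that always has a pure equilibrium.

Our results are as follows. Theorem 1 proves almost sure convergence to the set of equilibria in all continuous games with *compact information*. This condition is strictly weaker than the absolute continuity under which Milgrom and Weber [21] and Balder [4] prove that equilibria exist. Corollary 1 gives vanishing regret in first-price auctions with correlated private values that have a joint density. Theorem 2 is the converse. Theorem 3 combines the two for classes of type distributions closed under garbling. On such classes, period-by-period Nash convergence from payoffs alone is possible exactly when a fully informed planner can achieve time-average coarse correlated equilibrium. This gives an asymptotic answer, for these classes, to the question in [11]. It is a result of the type that Hanneke [14] calls learning whenever learning is possible.

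Section 2 defines the model and the rule, and Section 3 states their basic properties. Sections 4–6 present the theorems. The longer proofs are collected in Section 7.

## 2 Preliminary definitions

There are $N$ players. Player $i$ has a compact metric action space $S_i$ and a type $\theta^i\in\Theta_i=\{0,1\}^{\mathbb N}$. Types in any standard Borel space can be coded in this way, and the players need not use the same code. A state $\omega$ lies in a standard Borel space $\Omega$ and may include the types. Payoffs are measurable functions $g^i:\Omega\times S\to[0,1]$, where $S=\times_iS_i$. The game is *continuous* if every $g^i(\omega,\cdot)$ is continuous. We write $P$ for the law of $(\omega,\theta)$. The law $\mu$ of $\theta$, with marginals $\mu_i$, is the *information structure*.

A *policy* $\sigma^i$ is a Markov kernel from $\Theta_i$ to $S_i$. Let $\gamma^i(\sigma)$ be the expected payoff under a profile $\sigma$, and define the regrets
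$$R^i(\sigma)=\sup_{\tau^i}\gamma^i(\tau^i,\sigma^{-i})-\gamma^i(\sigma),\qquad R(\sigma)=\max_iR^i(\sigma).$$
The set of Bayesian Nash equilibria is $\mathcal N=\{\sigma:R(\sigma)=0\}$.

The *weak topology* on policies is generated by the maps $\sigma^i\mapsto\mathbb E[h(\theta^i)\int\varphi\,d\sigma^i(\cdot|\theta^i)]$, with $h\in L^1(\mu_i)$ and $\varphi$ continuous. Policies, identified when equal almost everywhere, form a compact metrizable space in this topology [4, 21].

In repeated play the pairs $(\omega_t,\theta_t)$ are i.i.d. with law $P$. Before round $t$, player $i$ selects a policy $\sigma^i_t$. It then sees $\theta^i_t$, draws $s^i_t$ from $\sigma^i_t(\cdot|\theta^i_t)$, and observes $g^i_t=g^i(\omega_t,s_t)$.

A *level-$\ell$ cell* is a subset of $\Theta_i$ obtained by fixing the first $\ell$ bits. Let $E^i$ denote conditional expectation given $\theta^i$, and $E^i_\ell$ conditional expectation given its first $\ell$ bits. Let $\mathcal F_i$ be the set of products $\prod_{j\ne i}f_j(\theta^j)$ with measurable $f_j:\Theta_j\to[0,1]$.

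**Definition 1** *The information structure $\mu$ is* compact *if, for every $i$, the set $\{E^iF:F\in\mathcal F_i\}$ is relatively compact in $L^2(\mu_i)$. A* garbling *of $\mu$ is the law of $(\phi_1(\theta^1,\zeta^1),\dots,\phi_N(\theta^N,\zeta^N))$, where $\theta\sim\mu$, the $\zeta^i$ are uniform variables independent of each other and of $\theta$, and the $\phi_i$ are measurable maps into $\Theta_i$.*

Thus a garbling passes each signal through a private, possibly noisy, channel.

We now describe the rule. Each player fixes a dense sequence in $S_i$, with repetitions allowed. Let $A^i_\ell$ be the set of its first $\ell$ terms. A *level-$\ell$ policy* is constant on level-$\ell$ cells and supported on $A^i_\ell$. Let $r^i_\ell(\sigma)$ be defined like $R^i(\sigma)$, with deviations restricted to level-$\ell$ policies. Let $Y^i_\ell$ be the finite set of level-$\ell$ policies under which, in every cell, the probability of each action of $A^i_\ell$ is a positive multiple of $\ell^{-4}$.

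For $\ell\ge2$, put
$$K_\ell=\ell^{4\ell2^\ell},\qquad M_\ell=\ell^2(2K_\ell)^{\ell^2},\qquad \Delta_\ell=\ell^{-4}K_\ell^{-\ell},$$
$$\alpha_\ell=\frac{\Delta_\ell}{2^{\ell+1}\ell^{2\ell}},\qquad T_\ell=\left\lceil \ell^{12}\alpha_\ell^{-2}\log\left(2^{\ell+1}\ell^5M_\ell\right)\right\rceil .$$
Note that $\#Y^i_\ell\le K_\ell$. Suppressing $\ell$, put also
$$\eta_k=\frac{k}{\ell^2},\qquad w_k=\prod_{1\le j\le\ell,\ j\ne k}\frac{1-\eta_j}{\eta_k-\eta_j},\qquad k=1,\dots,\ell .$$

**Definition 2** Extrapolated regret testing *proceeds in regimes $\ell=2,3,\dots$. Player $i$ enters regime $\ell$ with an* incumbent *$x^i_\ell$, which is a level-$(\ell-1)$ policy.*

*1. Initialization of the regime: Draw a tolerance $\rho^i$ uniformly from $[1/\ell,2/\ell]$ and take the status* searching.

*2. Loop, repeated $M_\ell$ times:*

*(a) If searching, draw a* candidate *$y^i$ uniformly from $Y^i_\ell$. If* settled*, keep the previous candidate.*

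*(b) For $k=1,\dots,\ell$ in turn, play $\sigma^i=(1-\eta_k)x^i_\ell+\eta_ky^i$ for a block of $T_\ell$ rounds. For each level-$\ell$ cell $C$ and each $b\in A^i_\ell$, compute*
$$\hat v_k(C,b)=\frac1{T_\ell}\sum_{t\text{ in the block}}\frac{\mathbb I\{\theta^i_t\in C,\ s^i_t=b\}\,g^i_t}{\sigma^i(b|C)} .$$

*(c) Put $\hat v=\sum_kw_k\hat v_k$ and*
$$\hat r^i=\sum_C\Big(\max_b\hat v(C,b)-\sum_by^i(b|C)\,\hat v(C,b)\Big).\tag{1}$$

*(d) If $\hat r^i>\rho^i$, the test fails and the status becomes searching. Otherwise a settled player stays settled, and a searching player becomes settled with probability $1/2$.*

*3. The last candidate tested becomes the incumbent $x^i_{\ell+1}$.*

The rule uses neither $N$, nor $P$, nor any payoff function. Testing a policy and redrawing it at random is the idea of Foster and Young [9]. Successive regimes of increasing precision come from [13], and the status variable resembles the moods of Young [25].

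In place of the localized search of [13], we use polynomial (Richardson) extrapolation. A candidate never receives weight more than $1/\ell$. But expected payoffs are polynomials in this weight, so step (c) estimates the regret that the player would have if everybody gave their candidates weight one. The players can therefore search globally while their behavior hardly changes.

## 3 Properties of compact information and of the procedure

Define
$$\beta_\ell=\max_i\sup_{F\in\mathcal F_i}\|E^iF-E^i_\ell F\|_2 .$$
This measures how much a player can lose, in predicting the others, by ignoring all but $\ell$ bits of its type.

**Lemma 1** *(a) $\mu$ is compact if and only if $\beta_\ell\to0$.*

*(b) If $\mu$ is absolutely continuous with respect to $\mu_1\otimes\dots\otimes\mu_N$, then it is compact.*

*(c) Every garbling of a compact information structure is compact.*

Part (b) covers independent types, countably many types, and Euclidean types with any joint density.

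**Remark.** (SINGULAR EXAMPLES). Let $\theta^1$ be uniform on a torus and let $\theta^2=\theta^1+\zeta$, with independent noise $\zeta$. The two conditional expectation operators are diagonal in the Fourier basis. If the Fourier coefficients of the law of $\zeta$ vanish at infinity, these operators are compact, and so is $\mu$. Otherwise they map infinitely many characters, which are uniformly bounded, to orthogonal vectors with norms bounded away from zero, and $\mu$ is not compact. For instance, noise uniform on a small circle in the two-dimensional torus gives a singular but compact structure. The case $\zeta=0$ is not compact.

Expected payoffs can be discontinuous in policies when absolute continuity fails; see Stinchcombe [23]. Compactness is exactly what excludes this.

**Lemma 2** *$\mu$ is compact if and only if, in every continuous game with information structure $\mu$, the functions $\gamma^i$ are jointly continuous in the weak topology.*

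The next lemma says that discretization errors vanish uniformly over the opponents' behavior. Put
$$e_\ell=\max_i\sup_\sigma\big(R^i(\sigma)-r^i_\ell(\sigma)\big).$$

**Lemma 3** *In a continuous game with compact information, $e_\ell\to0$.*

The basic property of the procedure needs neither continuity nor compact information.

**Proposition 1** *If all players use extrapolated regret testing, then in every game and for every $\ell\ge\max(N,2)$,*
$$\mathbb P\Big\{\max_ir^i_\ell(x_{\ell+1})>2/\ell\Big\}\le3\ell^{-2}+e^{-\ell}.$$

## 4 Convergence under compact information

**Theorem 1** *Suppose that all players use extrapolated regret testing in a continuous game with compact information. Then*
$$\lim_{t\to\infty}R(\sigma_t)=0\quad\text{almost surely.}$$
*Moreover, almost surely, $\sigma_t$ converges to the set $\mathcal N$ in the weak topology.*

No genericity is required, and payoffs need only be measurable in the state and the types. The first conclusion also holds in an important discontinuous case.

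**Corollary 1** *Consider a first-price auction with bids in $[0,1]$, uniform tie-breaking, and private values $v_i(\theta^i)\in[0,1]$. Suppose that information is compact, as it is when the types are the values and have a joint density. Let all bidders use extrapolated regret testing, with payoffs rescaled to $[0,1]$ and dense sequences beginning with $0,1$. Then $R(\sigma_t)\to0$ almost surely.*

**Remark.** (SCOPE). Theorem 1 is a possibility result. The players share a clock, the regimes are extremely long, and we claim no useful rate. Convergence is to the set of equilibria, whereas [13] obtains convergence to a single equilibrium in generic finite games.

## 5 Non-compact information

For the converse we give the learner much more information and ask much less of it. Fix the payoff functions. A *planner* consists of a random seed $\chi$, independent of nature's draws, and measurable maps
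$$s^i_t=\Phi^i_t\big(\chi,(\omega_1,\theta_1),\dots,(\omega_{t-1},\theta_{t-1}),\theta^i_t\big).$$
A planner may be designed for the given payoff functions. It sees all past states and types, and it can correlate the players' actions. It is not told $P$. Every profile of learning rules that does not use $P$, coupled or uncoupled, is a planner.

The planner's average regret is
$$\mathrm{Reg}_H(P)=\max_i\sup_{\tau^i}\frac1H\sum_{t=1}^H\mathbb E\Big[\int g^i(\omega_t,b,s_t^{-i})\,\tau^i(db|\theta^i_t)-g^i(\omega_t,s_t)\Big].$$
We call the planner *weakly consistent* under $P$ if $\limsup_H\mathrm{Reg}_H(P)\le0$. This says only that play, averaged over time and over histories, asymptotically satisfies the inequalities of an ex ante coarse correlated equilibrium.

**Definition 3** *In the* betting game*, each player has actions $\{0,1\}$, the state is $(\omega^1,\dots,\omega^{N-1},u)\in\{0,1\}^{N-1}\times[0,1]$, and*
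$$g^j=\mathbb I\{s^j=\omega^j\}\quad(j<N),\qquad g^N=\frac12+\frac12\,s^N\Big(\prod_{j<N}s^j-u\Big).$$

Each player $j<N$ is a *guesser*, who tries to match a bit. Player $N$ is the *bettor*, who may pay the price $u$ to bet that all guesses equal $1$. Under every $P$ there is a pure equilibrium: each guesser chooses a most likely value, and the bettor best responds.

**Theorem 2** *Let $\mu$ be an information structure that is not compact. After a renumbering of the players, the following holds. For every planner in the betting game there is a law $P$, whose information structure is a garbling of $\mu$, under which the planner is not weakly consistent.*

Since non-compact structures exist for $N=2$, Stone's theorem has no counterpart for games.

**Corollary 2** *In the two-player betting game, no planner is weakly consistent under all laws $P$.*

The proof proceeds in stages. At each stage the guessers have a faint incentive to follow some pattern, and a consistent planner must eventually let them follow it. We then alter the law in two ways, both nearly undetectable up to that time. First, the bettor's signal is made informative about the pattern, so that it has been missing a profitable bet. Second, the guessers' incentive is concentrated on a rare event, which leaves room for a new pattern at the next stage. Non-compactness supplies infinitely many patterns, each worth a fixed amount to the bettor.

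Stagewise constructions of this kind are familiar from estimation for ergodic processes (e.g., Adams and Nobel [1]). We also use the second moment method for mixtures [20] and the random-parameter argument for lower bounds in classification [8, Chapter 7].

## 6 Learnable classes of information structures

A class of information structures expresses what is known in advance about the joint law of the signals. It places no restriction on how the state depends on the signals. Closure under garbling means that the players cannot rule out private noise or recoding in their signals. The classes of independent and of absolutely continuous structures have this property.

**Theorem 3** *Let $N\ge2$, and let $\mathcal M$ be a class of information structures closed under garbling. The following are equivalent.*

*(i) Every $\mu\in\mathcal M$ is compact.*

*(ii) Expected payoffs are jointly weakly continuous in every continuous game with information structure in $\mathcal M$.*

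*(iii) Under extrapolated regret testing, $R(\sigma_t)\to0$ almost surely in every continuous game with information structure in $\mathcal M$.*

*(iv) For every specification of payoff functions continuous in actions, some planner is weakly consistent under all laws with information structure in $\mathcal M$.*

**Proof.** Lemma 2 shows that (i) and (ii) are equivalent, and Theorem 1 shows that (i) implies (iii). Extrapolated regret testing is a planner with $\mathrm{Reg}_H(P)\le H^{-1}\sum_{t\le H}\mathbb ER(\sigma_t)$. Hence (iii) implies (iv) by bounded convergence. Finally, (iv) implies (i) by Theorem 2. □

By Lemma 1(c), the compact structures therefore form the largest learnable class that is closed under garbling.

**Remark.** (THE ROLE OF GARBLING). The closure assumption cannot simply be dropped. Suppose all players have the same uniformly distributed type, coded in the same way. This structure is not compact. However, for a level-$\ell$ profile and large $\ell$, the functions $F_m$ in the proof of Lemma 3 satisfy $E^iF_m=E^i_\ell F_m$. The proof of Theorem 1 applies Lemma 3 only to such profiles, so $R(\sigma_t)\to0$ still holds in continuous games. The obstruction in Theorem 2 is shared information whose location in the signals is unknown.

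## 7 Proofs

**Proof of Lemma 1.** (a) The projections $E^i_\ell$ are contractions converging strongly to the identity on $L^2(\mu_i)$, so they converge uniformly on compact sets. Conversely, $\{E^iF:F\in\mathcal F_i\}$ lies within $\beta_\ell$ of a bounded subset of a finite-dimensional space. If $\beta_\ell\to0$, it is totally bounded.

(b) Let $\nu=\otimes_j\mu_j$ and $p=d\mu/d\nu$. Let $p_\ell$ be the $\nu$-conditional expectation of $p$ given the first $\ell$ bits of all types. We have $E^iF=\int Fp\,d\nu_{-i}$. This is within $\|p-p_\ell\|_{L^1(\nu)}$, in $L^1(\mu_i)$, of the function $\int Fp_\ell\,d\nu_{-i}$, which is constant on level-$\ell$ cells. Hence
$$\|E^iF-E^i_\ell F\|_2^2\le\|E^iF-E^i_\ell F\|_1\le2\|p-p_\ell\|_{L^1(\nu)},$$
which tends to zero by martingale convergence.

(c) Let $X^j=\phi_j(\theta^j,\zeta^j)$. Given functions $f_j$, put $F=\prod_{j\ne i}\mathbb E[f_j(X^j)|\theta^j]\in\mathcal F_i$. Independence of the noises gives
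$$\mathbb E\Big[\prod_{j\ne i}f_j(X^j)\,\Big|\,X^i\Big]=\mathbb E[E^iF\,|\,X^i].$$
Conditioning on $X^i$ is an $L^2$ contraction, so it preserves relative compactness. □

**Lemmas 4 and 5.** We need an approximation of payoffs by products, and a witness to non-compactness. Let $\bar g^i(\theta,s)=\mathbb E[g^i(\omega,s)|\theta]$, computed from a regular conditional distribution. In a continuous game it is continuous in $s$.

**Lemma 4** *In a continuous game, for every $i$ and $\epsilon>0$ there are integers $n,J$ and a function*
$$h(\theta,s)=\sum_{m=1}^Ja_m\prod_{j=1}^Nh_{m,j}(\theta^j)\,\varphi_{m,j}(s^j)$$
*with $\mathbb E\sup_s|\bar g^i(\theta,s)-h(\theta,s)|\le\epsilon$. Here $a_m\in[0,1]$, each $h_{m,j}$ is the indicator of a level-$n$ cell, and each $\varphi_{m,j}:S_j\to[0,1]$ is continuous.*

**Proof.** Cover each $S_j$ by finitely many open balls of radius $\delta$. Take a subordinate continuous partition of unity $(\varphi_{b^j})$, indexed by the centers $b^j$. For each $\theta$, the function $\sum_b\bar g^i(\theta,b)\prod_j\varphi_{b^j}(s^j)$ converges to $\bar g^i(\theta,s)$ uniformly in $s$ as $\delta\to0$. By bounded convergence, the expected uniform error is at most $\epsilon/2$ for some $\delta$. Now replace each of the finitely many functions $\bar g^i(\cdot,b)$ by its conditional expectation given the first $n$ bits of all types. For large $n$ this adds an error of at most $\epsilon/2$. □

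**Lemma 5** *Suppose $\mu$ is not compact. After renumbering the players, there are $c\in(0,1]$, integers $0=n_0<n_1<\cdots$, and measurable rectangles $B_k=\times_{j<N}B^j_k$ such that the functions*
$$p_k=E^N_{n_k}\mathbb I_{B_k},\qquad q_k=E^N_{n_{k-1}}\mathbb I_{B_k}$$
*satisfy $\mathbb Ep_k^2-\mathbb Eq_k^2=\|p_k-q_k\|_2^2\ge c^2$ for all $k\ge1$.*

**Proof.** For each $i$, the quantity $\sup_F\|E^iF-E^i_\ell F\|_2$ is nonincreasing in $\ell$. By Lemma 1(a), for some player, say $N$, it exceeds some $c>0$ for every $\ell\ge0$. Since $f_j=\int_0^1\mathbb I\{f_j>a\}\,da$, every $F\in\mathcal F_N$ is a mixture of indicators of rectangles. By convexity of the norm, the supremum may be restricted to such indicators. Given $n_{k-1}$, choose $B_k$ with $\|E^N\mathbb I_{B_k}-q_k\|_2>c$. Then choose $n_k$ by martingale convergence. The stated identity is Pythagoras' theorem. □

**Proof of Lemma 2.** Let $\mu$ be compact and let $\sigma_k\to\sigma$ weakly. By Lemma 4 it suffices to treat a payoff $\prod_jh_j(\theta^j)\varphi_j(s^j)$. Put $f_{j,k}=h_j\int\varphi_j\,d\sigma^j_k$, and define $f_j$ from $\sigma^j$ in the same way. Telescoping gives
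$$\mathbb E\prod_jf_{j,k}-\mathbb E\prod_jf_j=\sum_i\mathbb E\big[(f_{i,k}-f_i)\,E^iF_{i,k}\big]$$
for some $F_{i,k}\in\mathcal F_i$. Replacing $E^i$ by $E^i_\ell$ shows that the $i$th term has absolute value at most
$$\beta_\ell+\sum_C\big|\mathbb E[(f_{i,k}-f_i)\mathbb I_C]\big|,$$
where the sum is over level-$\ell$ cells. Let $k\to\infty$ and then $\ell\to\infty$.

Now suppose $\mu$ is not compact, and apply Lemma 5. The functions $p_k-q_k$ are orthogonal and bounded by $1$, so their integrals against any $L^1$ function tend to zero. Consider binary actions and the payoff $\prod_js^j$. Let each $j<N$ play $\mathbb I_{B^j_k}$, and pass to a subsequence along which these policies converge. Let player $N$ choose action $1$ either with probability $(1+p_k-q_k)/2$ or with probability $1/2$. The two resulting sequences of profiles have the same limit. Their payoffs differ by $\mathbb E[(p_k-q_k)\mathbb I_{B_k}]/2\ge c^2/2$. □

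**Proof of Lemma 3.** Fix $i$ and $\epsilon$, and take $h$ from Lemma 4. The quantity $R^i(\sigma)-r^i_\ell(\sigma)$ is the best payoff against $\sigma^{-i}$ minus the best level-$\ell$ payoff. Replacing $\bar g^i$ by $h$ changes it by at most $2\epsilon$.

Under $h$, the conditional payoff of action $b$ given $\theta^i$ is
$$V(b)=\sum_ma_mh_{m,i}\,\varphi_{m,i}(b)\,E^iF_m,\qquad F_m=\prod_{j\ne i}h_{m,j}\int\varphi_{m,j}\,d\sigma^j\in\mathcal F_i .$$
For $\ell\ge n$, the function $V_\ell(b)=E^i_\ell V(b)$ is given by the same formula with $E^i_\ell F_m$ in place of $E^iF_m$. Every policy therefore earns at most
$$\mathbb E\sup_bV(b)\le\mathbb E\sup_bV_\ell(b)+J\beta_\ell,$$
while the best level-$\ell$ policy earns $\mathbb E\max_{b\in A^i_\ell}V_\ell(b)$. It follows that
$$R^i(\sigma)-r^i_\ell(\sigma)\le2\epsilon+J\beta_\ell+\sup_{b\in S_i}\min_{b'\in A^i_\ell}\sum_m|\varphi_{m,i}(b)-\varphi_{m,i}(b')| .$$
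The last two terms do not depend on $\sigma$ and tend to zero. □

We shall use the following consequence of coupling.

(∗) If every player's policy changes by at most $\delta$ in total variation at every type, then each $R^i$ and each $r^i_\ell$ changes by at most $2N\delta$.

**Proof of Proposition 1.** Condition on the history before regime $\ell$, and drop the subscript $\ell$ from the parameters and the incumbents.

*Step 1: the estimates are accurate.* Let
$$v^i(C,b;\sigma^{-i})=\mathbb E\big[\mathbb I\{\theta^i\in C\}\,g^i(\omega,b,s^{-i})\big],$$
where the opponents use $\sigma^{-i}$. Given the history before a block, the summands in $\hat v_k(C,b)$ are i.i.d. They lie in $[0,\ell^6]$, because $\sigma^i(b|C)\ge\ell^{-2}\ell^{-4}$. Their mean is the value at $\eta_k$ of
$$\eta\mapsto v^i\big(C,b;((1-\eta)x^j+\eta y^j)_{j\ne i}\big).\tag{2}$$
By Hoeffding's inequality [19], an error greater than $\alpha$ has probability at most $2\exp(-2T\alpha^2\ell^{-12})\le(2^\ell\ell^5M)^{-1}$. The players compute at most $2^\ell\ell^3M$ such estimates in the regime. So all errors are at most $\alpha$, except with probability at most $\ell^{-2}$.

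The function (2) is a polynomial of degree at most $N-1\le\ell-1$. By Lagrange's formula, the combination of its values at the $\eta_k$ with weights $w_k$ is its value at $1$, namely $v^i(C,b;y^{-i})$. Substituting these exact values in (1) gives $r^i_\ell(y)$. Since $\sum_k|w_k|\le\ell^{2\ell}$, on the event above every test satisfies
$$|\hat r^i-r^i_\ell(y)|\le2^{\ell+1}\ell^{2\ell}\alpha=\Delta .$$

*Step 2: the tests are exact.* There are at most $K^\ell$ candidate profiles, and each $\rho^i$ has density $\ell$. The probability that $|r^i_\ell(y)-\rho^i|\le\Delta$ for some player $i$ and some candidate profile $y$ is at most $NK^\ell\cdot2\Delta\ell\le2\ell^{-2}$.

Define an *ideal process* with the same tolerances, candidate draws and coins, but with $r^i_\ell(y)$ in place of $\hat r^i$. Except with probability at most $3\ell^{-2}$, the actual and ideal processes have the same candidates and statuses throughout the regime.

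*Step 3: the ideal process settles.* Fix the tolerances. If all players are settled, then all have passed their tests at the current profile. The profile then never changes, and $r^i_\ell(y)\le2/\ell$ for all $i$.

Otherwise let $U\ne\emptyset$ be the set of searching players. Hold the other candidates fixed. By Nash's theorem, the finite game in which each $i\in U$ chooses a map from level-$\ell$ cells to $A^i_\ell$ has a mixed equilibrium. We regard it as a profile of level-$\ell$ policies.

Each such policy is within total variation $\ell^{-3}$, at every type, of a member of $Y^i_\ell$. Indeed, given probabilities $p_b$ on $a\le\ell$ actions, assign $1+\lfloor(\ell^4-a)p_b\rfloor$ units of mass $\ell^{-4}$ to action $b$, and distribute the remaining units arbitrarily. Each action then has probability at least $(1-\ell^{-3})p_b$.

By (∗), there is thus a choice of candidates for $U$ at which every $i\in U$ has $r^i_\ell\le2N\ell^{-3}\le1/\ell$, and so passes. Prescribe these candidates, and prescribe the coins as follows.

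- If all players outside $U$ also pass, let everyone in $U$ settle. Then all players are settled.
- If some player outside $U$ fails, let nobody in $U$ settle. Then the set of searching players grows strictly.

The prescribed outcome has probability at least $(2K)^{-\ell}$, and the second case can occur at most $N-1$ times in succession. Hence, from any state, all players are settled within $\ell$ iterations with probability at least $(2K)^{-\ell^2}$. The probability that this has not happened after $M$ iterations is at most
$$\big(1-(2K)^{-\ell^2}\big)^{M/\ell}\le e^{-\ell}.\qquad\square$$

**Proof of Theorem 1.** By Proposition 1 and the Borel–Cantelli lemma, almost surely $R(x_{\ell+1})\le2/\ell+e_\ell$ for all large $\ell$. During regime $\ell+1$, each policy in use is within $1/(\ell+1)$ of the incumbent. By (∗), every round $t$ of that regime satisfies
$$R(\sigma_t)\le\frac2\ell+e_\ell+\frac{2N}{\ell+1}.\tag{3}$$
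Lemma 3 gives the first claim. By Lemma 2, $R$ is a supremum of continuous functions and hence lower semicontinuous. So every limit point of $(\sigma_t)$ lies in $\mathcal N$. The second claim follows because the space of profiles is compact and metrizable. □

**Proof of Corollary 1.** Inequality (3) does not require continuity, so it suffices to show that $e_\ell\to0$. We use unscaled payoffs. Given $\theta^i$, bid $b$ earns $V(b)=(v_i-b)W(b)$, where the winning probability is
$$W(b)=\sum_{U\subset\{1,\dots,N\}\setminus\{i\}}\frac1{\#U+1}\,E^i\Big[\prod_{j\in U}\sigma^j(\{b\}|\theta^j)\prod_{j\notin U\cup\{i\}}\sigma^j([0,b)|\theta^j)\Big].$$
This probability is nondecreasing in $b$.

Fix $n\ge2$ and let $\delta$ be the largest gap in $A^i_n$. Given $b$, round it up to $b'\in A^i_n$. If $b'\le v_i$, then $V(b')\ge V(b)-\delta$. Otherwise $V(b)\le\delta\le V(0)+\delta$. Thus $\sup_bV(b)\le\max_{b\in A^i_n}V(b)+\delta$.

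Since $E^i_\ell$ is an orthogonal projection,
$$\|V(b)-E^i_\ell V(b)\|_2\le\|V(b)-(E^i_\ell v_i-b)E^i_\ell W(b)\|_2\le\|v_i-E^i_\ell v_i\|_2+2^{N-1}\beta_\ell .$$
Consequently, for $\ell\ge n$ and every $\sigma$,
$$R^i(\sigma)-r^i_\ell(\sigma)\le\delta+n\big(\|v_i-E^i_\ell v_i\|_2+2^{N-1}\beta_\ell\big).$$
Let $\ell\to\infty$ and then $n\to\infty$. □

**Proof of Theorem 2.** Take $c,n_k,B_k,p_k,q_k$ from Lemma 5. We write $z=(z^1,\dots,z^N)$ for a draw from $\mu$ and reserve $\theta$ for the garbled types. Thus $p_k$ and $q_k$ are functions of the first $n_k$ and $n_{k-1}$ bits of $z^N$. Put
$$\kappa=\frac{c^2}{8N+16},\qquad\pi_k=\kappa2^{-k},\qquad f^j_k=2\,\mathbb I\{z^j\in B^j_k\}-1 .$$
Suppose that some planner is weakly consistent under every law whose information structure is a garbling of $\mu$.

*Step 1: a family of laws.* Take the following independent variables, for $j<N$ and $k,a\ge1$:

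- $z$ with law $\mu$;
- $u$ and $U^j$, uniform on $[0,1]$;
- $\xi^j_{k,a}$, Bernoulli with mean $\pi_k$;
- $\xi^N_{k,a}$, uniform on $\{0,1\}^{n_k}$.

We call $k$ the row and $a$ the position. Let $m=(m_1,m_2,\dots)$ be a sequence of positions. To *plant row $k$* is to overwrite $\xi^N_{k,m_k}$ with the first $n_k$ bits of $z^N$. Let $\tilde\xi^N$ be the bettor's array after planting. The types and the bits of the state are
$$\theta^j=(z^j,\xi^j),\qquad\theta^N=(u,\tilde\xi^N),\qquad\omega^j=\mathbb I\{U^j\le(1+d^j)/2\}.$$
Types are coded as binary sequences by fixed Borel isomorphisms.

Given numbers $0<\delta_k\le2^{-k-1}$, define two kinds of laws for $(z,\omega,\theta)$.

- Under $P^k_m$, for $0\le k\le\infty$, the rows $l\le k$ are planted and
$$d^j=\sum_{l\le k}\delta_lf^j_l\,\xi^j_{l,m_l}.$$
- Under $Q^k_m$, for $1\le k<\infty$, the rows $l<k$ are planted and
$$d^j=\sum_{l<k}\delta_lf^j_l\,\xi^j_{l,m_l}+\delta_k\pi_kf^j_k .$$

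In each case $|d^j|\le1/2$, the bias $d^j$ is a function of $\theta^j$, and the law of $\theta$ is a garbling of $\mu$. The law $Q^k_m$ depends only on $\delta_1,\dots,\delta_k$ and $m_1,\dots,m_{k-1}$.

*Step 2: choice of parameters.* Set $H_0=1$. For $k=1,2,\dots$, make three choices in order.

1. Put $\delta_k=\pi_k/(NH_{k-1})$.
2. Choose $H_k>H_{k-1}$ such that
$$\mathrm{Reg}_{H_k}(Q^k_m)\le\kappa\delta_k\pi_k\tag{4}$$
whenever $m_l\le L_l$ for all $l<k$. This is possible by weak consistency, since only finitely many laws are involved.
3. Choose an integer $L_k\ge\Lambda_k^{H_k}/\pi_k^2$, where $\Lambda_k=2^{n_k}3^N$.

Now let the $m_k$ be independent, with $m_k$ uniform on $\{1,\dots,L_k\}$. The sequence $m$ is drawn once and is the same in all rounds.

*Step 3: the later alterations are hard to detect.* Total variation distance below means the supremum of the differences of probabilities of events.

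**Lemma 6** *Fix $k$ and $m_1,\dots,m_{k-1}$. The average of $(P^\infty_m)^{\otimes H_k}$ over $m_k,m_{k+1},\dots$ is within total variation $2\kappa$ of $(Q^k_m)^{\otimes H_k}$.*

**Proof.** We make two comparisons. First, $P^{l-1}_m$ and $Q^l_m$ differ only in the biases $d^j$, each by at most $\delta_l$. Their $H$-fold products are therefore within $HN\delta_l\le\pi_l$ of each other whenever $H\le H_{l-1}$.

Second, fix $m_1,\dots,m_{l-1}$ and compare $Q^l_m$ with $P^l_m$. Under $Q^l_m$, the vectors
$$Z_a=(\xi^1_{l,a},\dots,\xi^{N-1}_{l,a},\tilde\xi^N_{l,a}),\qquad a\ge1,$$
are i.i.d. They are independent of the collection $X$ consisting of $z$, the state, and all other rows. Put $b^j=\sum_{l'<l}\delta_{l'}f^j_{l'}\xi^j_{l',m_{l'}}$, which is a function of $X$. The density of $P^l_m$ with respect to $Q^l_m$ is $D(X,Z_{m_l})$, where
$$D(X,Z_a)=2^{n_l}\,\mathbb I\{\tilde\xi^N_{l,a}=\text{first }n_l\text{ bits of }z^N\}\prod_{j<N}\frac{1+(2\omega^j-1)(b^j+\delta_lf^j_l\xi^j_{l,a})}{1+(2\omega^j-1)(b^j+\delta_lf^j_l\pi_l)} .$$
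We have $0\le D\le\Lambda_l$. Under $Q^l_m$ the coordinates of $Z_a$ are independent and $\mathbb E\xi^j_{l,a}=\pi_l$, so $\mathbb E[D(X,Z_a)|X]=1$.

For $H\le H_l$, the average of $(P^l_m)^{\otimes H}$ over $m_l$ has density
$$\bar D=\frac1{L_l}\sum_{a=1}^{L_l}\prod_{t=1}^HD(X_t,Z_{t,a})$$
with respect to $(Q^l_m)^{\otimes H}$. Given $X_1,\dots,X_H$, the $L_l$ products are independent, have mean one, and lie in $[0,\Lambda_l^H]$. Their variances are thus at most $\Lambda_l^H$. Hence the total variation distance is at most
$$\mathbb E|\bar D-1|\le(\Lambda_l^H/L_l)^{1/2}\le\pi_l .$$

Apply the two comparisons with $H=H_k$ along the chain $Q^k,P^k,Q^{k+1},P^{k+1},\dots$, averaging over each new position. For every finite $l\ge k$, the average of $(P^l_m)^{\otimes H_k}$ is then within $2\sum_{l'}\pi_{l'}\le2\kappa$ of $(Q^k_m)^{\otimes H_k}$.

To pass to $l=\infty$, construct $P^l_m$ and $P^\infty_m$ from the same variables of Step 1. The two draws agree in $z$, in $u$, and in the first $l$ rows. Their bits $\omega^j$ all agree except with probability at most $N\sum_{l'>l}\delta_{l'}$. The bound $2\kappa$ therefore passes to the limit for events that involve only finitely many rows. These events form an algebra generating the $\sigma$-field, so the monotone class theorem extends the bound to all events. □

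*Step 4: behavior under $Q^k_m$.* Choose a round uniformly from $\{1,\dots,H_k\}$, independently of everything else. Variables without a time index now refer to that round. Put
$$I=\mathbb I\{z^{-N}\in B_k\},\qquad\Pi=\prod_{j<N}s^j .$$

Guesser $j$ can deviate to the policy $\mathbb I\{d^j>0\}$. Its expected gain is $\mathbb E\big[|d^j|\,\mathbb I\{s^j\ne\mathbb I\{d^j>0\}\}\big]$, which by (4) is at most $\kappa\delta_k\pi_k$. With probability at least $1-\kappa$, all the $\xi^j_{l,m_l}$ with $l<k$ vanish, and then $d^j=\delta_k\pi_kf^j_k$. Hence $s^j\ne\mathbb I\{z^j\in B^j_k\}$ with probability at most $2\kappa$, and
$$\mathbb P_Q\{\Pi\ne I\}\le2(N-1)\kappa .\tag{5}$$

Under $Q^k_m$, the bettor's action and the price are functions of the first $n_{k-1}$ bits of $z^N$ and of variables independent of the current $z$. Therefore
$$\mathbb E_Q[s^N(I-u)]=\mathbb E_Q[s^N(q_k-u)]\le\mathbb E(q_k-u)_+=\tfrac12\mathbb Eq_k^2 .\tag{6}$$

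*Step 5: the bettor's regret under $P^\infty_m$.* Let $\bar{\mathbb P}$ and $\bar{\mathbb E}$ refer to drawing $m$ and then running the planner under $P^\infty_m$. The variables $I,\Pi,s^N,u$ are fixed functions of the first $H_k$ draws, the seed, and the chosen round. Lemma 6, together with (5) and (6), gives
$$\bar{\mathbb P}\{\Pi\ne I\}\le2N\kappa,\qquad\bar{\mathbb E}[s^N(I-u)]\le\tfrac12\mathbb Eq_k^2+4\kappa .$$

Under $P^\infty_m$, position $m_k$ of row $k$ of the bettor's type contains the first $n_k$ bits of $z^N$. So for each $m$, the rule $\tau=\mathbb I\{u<p_k\}$ is a policy of the bettor. It satisfies
$$\bar{\mathbb E}[\tau(I-u)]=\mathbb E(p_k-u)_+=\tfrac12\mathbb Ep_k^2 .$$
Let $G_k(m)$ be the expected gain from deviating to this policy under $P^\infty_m$, averaged over the first $H_k$ rounds. Then
$$2\,\bar{\mathbb E}G_k(m)=\bar{\mathbb E}[(\tau-s^N)(\Pi-u)]\ge\bar{\mathbb E}[(\tau-s^N)(I-u)]-\bar{\mathbb P}\{\Pi\ne I\}\ge\frac{c^2}2-(2N+4)\kappa=\frac{c^2}4 .$$
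Since $G_k\le1$, Fatou's lemma yields $\bar{\mathbb E}\limsup_kG_k(m)\ge c^2/8$. For some $m$, therefore,
$$\limsup_{k\to\infty}\mathrm{Reg}_{H_k}(P^\infty_m)\ge\limsup_{k\to\infty}G_k(m)\ge\frac{c^2}8 .$$
The information structure of $P^\infty_m$ is a garbling of $\mu$, so this contradicts the assumed weak consistency. □
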